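\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\ri}{\mathrm{i}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{Impedance-uniform multipole expansions for the Laplace equation\\ with Robin boundary condition in half plane and half space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We construct far-field expansions of the Robin Green's function of the Laplace equation whose errors are uniform in the impedance $Z\neq0$, $\Im Z\ge0$. In the half plane we replace one polynomial of the expansion basis by a surface wave. The resulting fast multipole method (FMM) has exact shifting operators, and its error in exact arithmetic is at most $80\cdot0.55^{p+1}/(p+1)$ per unit charge, for every order $p$, every such $Z$ and every domain size. The earlier estimates of Xiang, Wang, Zhang and Cai need $p$ to exceed a multiple of $|Z|$ times the interaction distance, and we show that their translation error can otherwise be as large as a constant times $2^p/p$. In every dimension $d\ge3$ we prove that multipole, local and multipole-to-local expansions for separated balls converge at the free-space rate, uniformly in $Z$, once enough surface waves are included. For $Z>0$ and two separated unit half balls on the boundary, we determine the least number of terms of any separable approximation up to constant factors, and our expansions attain it.
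\end{abstract}

\section{Introduction}

Harmonic functions in a half space $y>0$ that satisfy $\partial_yu+Zu=0$ on $y=0$ describe time-harmonic waves on deep water. A positive impedance $Z$ is the wavenumber of the surface wave, and an imaginary part models dissipation \cite{WL}. Throughout the paper $Z$ is a complex number with
\[
Z\ne0,\qquad \Im Z\ge0 .
\]
Boundary integral methods for these problems lead to large sums of Green's functions, which one would like to evaluate by the fast multipole method (FMM) \cite{GR,CGR}. In free space the expansion order $p$ depends only on the accuracy. The Robin condition introduces the length $1/|Z|$, so it is natural to ask how many terms are needed for a box that spans many wavelengths.

In two dimensions, Hein, Dur\'an and N\'ed\'elec \cite{HDN} expressed the Green's function through exponential integrals, and P\'erez-Arancibia et al.\ \cite{PRHD} based an FMM on that formula. The work closest to ours is by Xiang, Wang, Zhang and Cai \cite{XWZC}. They derived expansions from the Sommerfeld integral and bounded the truncation error for a total absolute charge $Q_s$ by
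\begin{equation}\label{old}
C\,Q_s\max\{|Z|^2R^2,1\}\,\frac{q^{p+1}}{(1-q)(p+1)},\qquad q=\frac aR ,
\end{equation}
where $a$ is the radius of the box and $R$ is the interaction distance. Their proof rests on \cite[Lemma 3.2]{XWZC}, which applies when $p+1\ge e|Z|R$. They left the three-dimensional problem for future work. In three dimensions, multipole expansions of the deep-water Green's function have been derived and tested numerically \cite{UO,BBF}. Convergence theorems are available for the Laplace equation with transmission conditions \cite{ZWC}, and for the Helmholtz equation in an impedance half plane \cite{XWLW}. We know of no earlier truncation estimate for the Robin Laplace kernel that is uniform in $Z$.

This paper proves the following results.
\begin{enumerate}
\item In the half plane, new expansions with the same number $p+1$ of terms satisfy
\[
\text{error}\le\frac5\pi\,Q_s\,\frac{q^{p+1}}{(1-q)\max\{p+1,|Z|a\}}\qquad\text{for all }p\ge0,\ q<1 .
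\]
Both the factor $|Z|^2R^2$ in \eqref{old} and the restriction on $p$ disappear. The complete FMM obeys a uniform bound as well (Theorems \ref{thmME}--\ref{thmFMM}). A change of expansion is necessary for this, since the expansions of \cite{XWZC} satisfy no uniform bound (Example 1).
\item In every dimension $d\ge3$, for balls with a fixed separation ratio, harmonic polynomials of degree at most $p$ together with surface waves give the free-space truncation error plus a tail. The tail is below $\epsilon a^{2-d}$ when the waves have angular order up to $C(1+|Z|a+\ln(1/\epsilon))$ (Theorem \ref{thmd}).
\item For $d\ge2$, $Z>0$ and two fixed separated half balls on the boundary, the least number of terms giving absolute accuracy $\epsilon\le1$ is, up to constants,
\[
\Big(\ln_+\frac1{\epsilon(1+Z)}\Big)^{d-1}+(1+Z)^{d-2}.
\]
Our expansions attain this number (Theorem \ref{thmrank}).
\end{enumerate}

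The proofs use the operator $\partial_y+Z$, which maps the reaction field to a free-space dipole field. This reduction is classical in water-wave theory \cite{WL}, and so is Ursell's decomposition of a potential into wave sources and wave-free multipoles \cite{U49,U68}. What we add is a way to invert $\partial_y+Z$ on a box or a ball with bounds that do not deteriorate with $Z$. For $d\ge3$ we do this by running a recurrence in both directions from its turning point, a device familiar from the computation of exponential integrals \cite{Ga}.

Section \ref{sec2} presents the expansions and the FMM in the half plane, and Section \ref{sec3} analyzes their errors. Section \ref{sec4} treats the half space. Section \ref{sec5} gives the lower bounds, and Section \ref{sec6} concludes.

\section{The FMM in the half plane}\label{sec2}

\subsection{The Green's function}

For a target $\bs r=(x,y)$ and a source $\bs r'=(x',y')$ with image $\bs r'_{\rm im}=(x',-y')$, put
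\[
w=y-\ri x,\qquad v=y'+\ri x' .
\]
Both numbers lie in the right half plane, and $|w+v|=|\bs r-\bs r'_{\rm im}|$. The Green's function is \cite{HDN,XWZC}
\[
G(\bs r,\bs r')=-\frac1{2\pi}\ln|\bs r-\bs r'|+\frac1{2\pi}\ln|\bs r-\bs r'_{\rm im}|+F(w+v)+F(\bar w+\bar v),
\]
where
\begin{equation}\label{F}
F(\zeta)=\frac1{2\pi}\int_0^\infty\frac{e^{-\lambda\zeta}}{\lambda-Z}\,d\lambda,\qquad\Re\zeta>0 .
\end{equation}
For $Z>0$ the path passes below the pole, as limiting absorption requires. Write $Du=u'+Zu$. Differentiating \eqref{F} gives
\begin{equation}\label{ode}
DF(\zeta)=-\frac1{2\pi\zeta}.
\end{equation}
By this equation $F$ extends holomorphically to $\mathbb C\setminus(-\infty,0]$. The expansions in \cite[Theorem 2.1]{XWZC} are the Taylor series of $F$.

\subsection{Fast multipole method}

The logarithmic terms are summed by the classic FMM, and the two terms containing $F$ are exchanged by the reflection $x\mapsto-x$. It therefore suffices to compute
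\[
\Phi(w_i)=\sum_{j=1}^NQ_jF(w_i+v_j),\qquad i=1,\dots,N .
\]

A \emph{box} is a closed axis-parallel square $B$ in the closed right half plane. Let $c$ be its center and $a$ its radius, that is, half its diagonal. Its \emph{anchor} $b$ is a vertex at which $\Re(Zw)$ attains its minimum over $B$. Define
\begin{equation}\label{phi}
\phi_0(w)=e^{-Z(w-b)},\qquad
\phi_n(w)=\int_b^we^{-Z(w-s)}(s-c)^{n-1}\,ds,\quad n\ge1 .
\end{equation}
Integration by parts gives
\begin{equation}\label{rec}
Z\phi_n(w)=(w-c)^{n-1}-(b-c)^{n-1}\phi_0(w)-(n-1)\phi_{n-1}(w),\qquad n\ge1 .
\end{equation}
Thus $\phi_0,\dots,\phi_p$ span $e^{-Zw}$ and the polynomials of degree less than $p$. The indices $t$ and $s$ will refer to a target box and a source box. The following expansion theorem is proved in Appendix A.

\begin{theorem}\label{thmexp}
Let $B$ be a box, $w\in B$, $\Re v\ge0$ and $|c+v|>a$. Then
\begin{equation}\label{exp1}
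F(w+v)=\sum_{n=0}^\infty\ell_n(v)\phi_n(w),\qquad
\ell_0(v)=F(b+v),\quad\ell_n(v)=\frac{(-1)^n}{2\pi(c+v)^n}\quad(n\ge1).
\end{equation}
If $B_t,B_s$ are boxes and $\zeta=c_t+c_s$ satisfies $|\zeta|>a_t+a_s$, then
\begin{equation}\label{exp2}
\ell_n^t(v)=\sum_{m=0}^\infty W_{nm}\phi_m^s(v),\qquad v\in B_s,
\end{equation}
where $W_{n0}=\ell_n^t(b_s)$, $W_{0m}=\ell_m^s(b_t)$, and
\begin{equation}\label{W}
W_{nm}=\frac{(-1)^{n+m}}{2\pi}\binom{n+m-2}{n-1}\frac{n+m-1-Z\zeta}{\zeta^{n+m}},\qquad n,m\ge1 .
\end{equation}
\end{theorem}

If $\tilde B$ is the parent of $B$, its basis functions satisfy
\begin{equation}\label{shift}
\tilde\phi_n=\sum_{m=0}^nS_{nm}\phi_m,\qquad S_{n0}=\tilde\phi_n(b),\quad S_{nm}=\binom{n-1}{m-1}(c-\tilde c)^{n-m}\quad(1\le m\le n).
\end{equation}
Indeed, the two sides agree at $b$ and have the same image under $D$.

Let $\Phi_{B_s}(w)=\sum_{v_j\in B_s}Q_jF(w+v_j)$. The FMM operators of order $p$ are as follows, with all indices running from $0$ to $p$.
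\begin{itemize}
\item \textbf{Source-to-Multipole (S2M).} The multipole expansion (ME) is
\[
\Phi^p_{ME}(w)=\sum_n\alpha_n\ell_n^s(w),\qquad\alpha_n=\sum_{v_j\in B_s}Q_j\phi_n^s(v_j).
\]
\item \textbf{Multipole-to-Multipole (M2M).} A child contributes $\tilde\alpha_n=\sum_{m\le n}S_{nm}\alpha_m$ to its parent.
\item \textbf{Source-to-Local (S2L).} The local expansion (LE) is
\[
\Phi^p_{LE}(w)=\sum_n\beta_n\phi_n^t(w),\qquad\beta_n=\sum_{v_j\in B_s}Q_j\ell_n^t(v_j).
\]
\item \textbf{Local-to-Local (L2L).} A child inherits $\beta_m=\sum_{n\ge m}S_{nm}\tilde\beta_n$ from its parent.
\item \textbf{Multipole-to-Local (M2L).} The translated expansion is
\[
\Phi^p_{M2L}(w)=\sum_n\hat\beta_n\phi_n^t(w),\qquad\hat\beta_n=\sum_mW_{nm}\alpha_m .
\]
\end{itemize}

The algorithm builds a quadtree on the targets $w_i$ and the images $-v_j$, with the root centered on the boundary line. Every square below the root is then a box or the negative of a box. On this tree we run the adaptive FMM of \cite{CGR} with the operators above, and we sum the interactions of adjacent leaves directly.

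Count an evaluation of $\exp$ or $F$ as one operation. By \eqref{rec}, forming or evaluating an expansion costs $O(p)$ per point, and each shift or translation costs $O(p^2)$. The operation count therefore has the same order as that of the classic FMM on the same tree.

\section{Error analysis in the half plane}\label{sec3}

All estimates in this section come from one bound on the basis functions.

\begin{lemma}\label{lemphi}
For $w\in B$ we have $|\phi_0(w)|\le1$ and
\[
|\phi_n(w)|\le\frac{10\,a^n}{\max\{n,|Z|a\}},\qquad n\ge1 .
\]
\end{lemma}

\begin{proof}
Integrate in \eqref{phi} along the segment from $b$ to $w$. By the choice of the anchor, $|e^{-Z(w-s)}|\le1$ on this segment. In particular $|\phi_0(w)|\le1$.

Write $s-c=a(t_1+\ri t_2)/\sqrt2$ with $|t_1|,|t_2|\le1$. Parametrize the segment by whichever of $t_1,t_2$ varies faster, and call it $t$. Then $|ds|\le a\,|dt|$ and $|s-c|^2\le a^2(1+|t|)/2$, so
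\[
|\phi_n(w)|\le2a^n\int_0^1\Big(\frac{1+t}2\Big)^{(n-1)/2}dt\le\frac{8a^n}{n+1}.
\]
Inserting this bound into \eqref{rec} gives $|Z\phi_n(w)|\le10a^{n-1}$.
\end{proof}

Set
\[
Q_s=\sum_{v_j\in B_s}|Q_j|,\qquad\mathcal E_p(q,a)=\frac{q^{p+1}}{(1-q)\max\{p+1,|Z|a\}} .
\]

\begin{theorem}\label{thmME}
Let $p\ge0$. If $\Re w\ge0$ and $q=a_s/|w+c_s|<1$, then
\[
|\Phi_{B_s}(w)-\Phi^p_{ME}(w)|\le\frac5\pi\,Q_s\,\mathcal E_p(q,a_s).
\]
If $w\in B_t$ and $q=a_t/\min_{v_j\in B_s}|c_t+v_j|<1$, then
\[
|\Phi_{B_s}(w)-\Phi^p_{LE}(w)|\le\frac5\pi\,Q_s\,\mathcal E_p(q,a_t).
\]
The M2M and L2L shifts add no error.
\end{theorem}

\begin{proof}
By Lemma \ref{lemphi}, the term of index $n>p$ in \eqref{exp1} has modulus at most
\[
\frac5\pi\,\frac{(a/|c+v|)^n}{\max\{p+1,|Z|a\}} .
\]
Summing over $n$ and over the sources proves the LE bound. Exchanging the roles of $w$ and $v$ proves the ME bound. By \eqref{shift}, M2M produces exactly the moments of the parent, and L2L rewrites the same function in the basis of the child.
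\end{proof}

\begin{theorem}\label{thmM2L}
Let $p\ge0$ and $R=|c_t+c_s|>a_t+a_s$. Put $q_t=a_t/(R-a_s)$ and $q_s=a_s/(R-a_t)$. Then, for $w\in B_t$,
\[
|\Phi_{B_s}(w)-\Phi^p_{M2L}(w)|\le\frac{Q_s}\pi\big[5\,\mathcal E_p(q_t,a_t)+105\,\mathcal E_p(q_s,a_s)\big].
\]
\end{theorem}

\begin{proof}
Theorem \ref{thmME} bounds $|\Phi_{B_s}-\Phi^p_{LE}|$ by the first term. By \eqref{exp2},
\begin{equation}\label{diff}
\Phi^p_{LE}(w)-\Phi^p_{M2L}(w)=\sum_{v_j\in B_s}Q_j\sum_{m>p}\phi_m^s(v_j)\sum_{n\le p}W_{nm}\phi_n^t(w).
\end{equation}
Let $\tau=a_t/R$ and $n,m\ge1$. We estimate the factor $n+m-1$ in \eqref{W} using $|\phi_n^t|\le10a_t^n/n$, and the factor $Z\zeta$ using $|Z\phi_n^t|\le10a_t^{n-1}$. This gives
\[
2\pi R^m|W_{nm}\phi_n^t(w)|\le10\binom{n+m-1}n\tau^n+10\binom{n+m-2}{n-1}\tau^{n-1}.
\]
The sum of the right side over $n\ge1$ is at most $20(1-\tau)^{-m}$. Also $2\pi|W_{0m}\phi_0^t(w)|\le(R-a_t)^{-m}$. Hence
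\[
\sum_{n\ge0}|W_{nm}\phi_n^t(w)|\le\frac{21}{2\pi(R-a_t)^m}.
\]
Lemma \ref{lemphi}, applied to $\phi_m^s$, now bounds \eqref{diff} by $(105/\pi)Q_s\mathcal E_p(q_s,a_s)$.
\end{proof}

\begin{theorem}\label{thmFMM}
Let $\Phi^p$ be the output of the FMM of Section \ref{sec2} in exact arithmetic. For every $p\ge0$, every $Z\neq0$ with $\Im Z\ge0$, and every set of points in the open half plane,
\[
\max_i|\Phi(w_i)-\Phi^p(w_i)|\le\frac{80\cdot0.55^{p+1}}{p+1}\sum_{j=1}^N|Q_j| .
\]
\end{theorem}

\begin{proof}
The adaptive FMM treats each target--source pair exactly once. Since the shifts are exact, the error for a pair that is not summed directly is that of one M2L, one ME or one LE.

An M2L involves non-adjacent squares of the same side $h$. Then $R\ge2h$ and $q_t=q_s\le\sqrt2/(4-\sqrt2)<0.55$. In the other two cases the far point is at distance at least $3h/2$ from the center of a square of side $h$, so $q\le\sqrt2/3<0.55$. The claim follows from Theorems \ref{thmME} and \ref{thmM2L}, because $110/(0.45\pi)<80$.
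\end{proof}

An error of $\epsilon\sum_j|Q_j|$ thus requires only $p=O(\ln(1/\epsilon))$. On a uniform tree with about $p$ points in each leaf, the cost is $O(N\ln(1/\epsilon))$, whatever the number of wavelengths in the domain.

\section{Expansions and error analysis in the half space}\label{sec4}

\subsection{The Green's function}

Let $d\ge3$ and write $\bs r=(\bs x,y)$ with $\bs x\in\R^{d-1}$. Let $\mathbb H=\{y\ge0\}$ and $\bs s=-\bs r'_{\rm im}=(-\bs x',y')\in\mathbb H$. The Green's function is $\Gamma(\bs r-\bs r')-\Gamma(\bs r+\bs s)+K(\bs r+\bs s)$, where
\begin{equation}\label{K}
\Gamma(\bs r)=\frac{|\bs r|^{2-d}}{(d-2)|\mathbb S^{d-1}|},\qquad
K(\bs x,y)=\frac1{(2\pi)^{d-1}}\int_{\R^{d-1}}\frac{e^{\ri\bs\xi\cdot\bs x-|\bs\xi|y}}{|\bs\xi|-Z}\,d\bs\xi\quad(y>0).
\end{equation}
For $Z>0$ we again take the limit from $\Im Z>0$. From now on $D=\partial_y+Z$. Differentiating \eqref{K} gives
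\begin{equation}\label{DK}
DK=2\partial_y\Gamma=-P,\qquad P(\bs r)=\frac{2y}{|\mathbb S^{d-1}|\,|\bs r|^d}.
\end{equation}
Here $P$ is the Poisson kernel. Integrating \eqref{DK} along vertical lines continues $K$ analytically, and hence harmonically, to the complement of the half axis $\{\bs x=\bs0,\ y\le0\}$. In particular $K$ is harmonic in every ball that is centered in $\mathbb H$ and does not contain the origin.

\subsection{The expansions}

Fix a separation ratio $q_0\in(0,1)$ and put $\theta=\sqrt{q_0}$. In this section $C$ depends only on $d$ and $q_0$. Let $B$ be a closed ball with center $\bs c\in\mathbb H$ and radius $a$, and let $\rho=a/\theta$. We write $\|u\|$ for the root mean square of $u$ on the sphere $|\bs r-\bs c|=\rho$.

Let $\{Y_\mu\}$ be a basis of homogeneous harmonic polynomials on $\R^{d-1}$ that is orthogonal on the unit sphere. The degree of $Y_\mu$ is always denoted by $m$. With $\bs r$ measured from $\bs c$, the solid harmonics
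\[
e_{n\mu}=\text{const}\cdot Y_\mu(\bs x)\,|\bs r|^{n-m}\,C^{(m+d/2-1)}_{n-m}(y/|\bs r|),\qquad n\ge m,
\]
are orthonormal for $\|\cdot\|$ with suitable positive constants. Here $C_k^{(\lambda)}$ is the Gegenbauer polynomial.

A function $u$ harmonic near the closed ball of radius $\rho$ has an expansion $u=\sum_nu_n$ with $u_n=\sum_\mu u_{n\mu}e_{n\mu}$. The addition theorem for spherical harmonics gives
\begin{equation}\label{add}
\sup_B|u_n|\le\sqrt{N_n}\,\theta^n\|u_n\|,
\end{equation}
where $N_n\asymp(n+1)^{d-2}$ is the number of harmonics of degree $n$. Moreover, as checked in Appendix B, $\partial_ye_{m\mu}=0$ and
\begin{equation}\label{sigma}
\partial_ye_{n\mu}=\sigma_{nm}e_{n-1,\mu},\qquad
\rho^2\sigma_{nm}^2=(n-m)(n+m+d-3)\,\frac{2n+d-2}{2n+d-4}\quad(n>m).
\end{equation}
The numbers $\sigma_{nm}$ increase to infinity with $n$, and $1\le\rho\sigma_{nm}\le n+d$.

Given $p\ge0$, put $k_m=\max\{m,p+1\}$. Let $n_m$ be the least $n\ge k_m$ with $\sigma_{n+1,m}\ge|Z|$. This index plays the role of the anchor. Define
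\[
\psi_\mu=\sum_{n\ge k_m}\omega_{nm}e_{n\mu},\qquad\omega_{n_m,m}=1,\qquad\sigma_{n+1,m}\,\omega_{n+1,m}+Z\omega_{nm}=0\quad(n\ge k_m).
\]
The modulus $|\omega_{nm}|$ increases up to $n=n_m$ and does not increase afterwards, so
\begin{equation}\label{omega}
|\omega_{nm}|\le1 .
\end{equation}
Continuing the recurrence down to $n=m$ produces a harmonic function annihilated by $D$. Hence $\psi_\mu$ differs by a harmonic polynomial of degree at most $p$ from a multiple of the surface wave
\[
e^{-Zy}\,Y_\mu(\bs x)\,|\bs x|^{-m-\nu}J_{m+\nu}(Z|\bs x|),\qquad\nu=(d-3)/2 .
\]

For $M\ge p$ our truncated expansion is
\begin{equation}\label{T}
T_{p,M}u=\sum_{n\le p}u_n+\sum_{\mu:\ m\le M}u_{n_m,\mu}\,\psi_\mu .
\end{equation}
It has $O((p+1)^{d-1}+(M+1)^{d-2})$ terms, and exactly $(p+1)^2+2M+1$ terms when $d=3$. All its coefficients are Taylor coefficients of $u$. Applied to $K(\bs r+\bs s)$ in the variable $\bs r$, it gives the LE. Applied in $\bs s$ it gives the ME, and applied in both variables it gives the M2L approximation.

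\subsection{Error estimates}

Write $T_p=T_{p,\infty}$ and $E=I-T_p$. For $k\ge0$ let
\[
A_k=\sum_{n>k}\sqrt{N_n}\,\theta^n\le C(k+1)^{(d-2)/2}\theta^{k+1}.
\]
The next lemma is the counterpart of Lemma \ref{lemphi}.

\begin{lemma}\label{lemE}
Let $u$ be harmonic near the closed ball of radius $\rho$, and set
\[
g_{n\mu}=\frac{|(Du)_{n\mu}|}{\max\{\sigma_{n+1,m},|Z|\}} .
\]
Then
\begin{equation}\label{E}
\sup_B|Eu|\le A_p\sum_{n>p}\Big(\sum_\mu g_{n\mu}^2\Big)^{1/2}.
\end{equation}
Moreover, for $p\le M\le\infty$,
\begin{equation}\label{Tb}
\sup_B|T_{p,M}u|\le C\|u\|,\qquad\sup_B|(T_p-T_{p,M})u|\le A_M\|u\| .
\end{equation}
\end{lemma}

\begin{proof}
The function $f=Eu$ has no terms of degree at most $p$. For $n\ge k_m$ its coefficients are $f_{n\mu}=u_{n\mu}-u_{n_m,\mu}\omega_{nm}$. They satisfy
\[
f_{n_m,\mu}=0,\qquad\sigma_{n+1,m}f_{n+1,\mu}+Zf_{n\mu}=(Du)_{n\mu}\quad(n\ge k_m).
\]
For $n\ge n_m$ we have $\sigma_{n+1,m}\ge|Z|$, and therefore $|f_{n+1,\mu}|\le|f_{n\mu}|+g_{n\mu}$. For $k_m\le n<n_m$ we have $\sigma_{n+1,m}<|Z|$, and therefore $|f_{n\mu}|\le|f_{n+1,\mu}|+g_{n\mu}$. Starting from $n_m$ and moving in either direction, we obtain
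\[
|f_{k\mu}|\le\sum_{n\ge k_m}g_{n\mu}\qquad\text{for all }k\ge k_m .
\]
By Minkowski's inequality, every $\|f_k\|$ is at most the sum over $n$ in \eqref{E}. Summing \eqref{add} over $k>p$ proves \eqref{E}.

By \eqref{omega} and Bessel's inequality, each homogeneous part of $T_{p,M}u$ and of $(T_p-T_{p,M})u$ has norm at most $\|u\|$. The second function contains only degrees above $M$. Now \eqref{add} gives \eqref{Tb}.
\end{proof}

To control the waves of high order we need a rough bound on $K$. It is proved in Appendix B.

\begin{lemma}\label{lemK}
If $\bs c\in\mathbb H$ and $0<\rho\le\theta|\bs c|$, then $|K|\le C\rho^{2-d}e^{2|Z|\rho}$ on the ball $|\bs r-\bs c|\le\rho$.
\end{lemma}

\begin{theorem}\label{thmd}
Let $d\ge3$, $Z\ne0$, $\Im Z\ge0$ and $M\ge p\ge0$. Put
\[
\mathcal F(q,R)=\frac{(p+1)^{d-2}\,q^{p+1}}{R^{d-2}\max\{p+1,|Z|a\}},\qquad
\mathcal T=a^{2-d}(M+1)^{(d-2)/2}\,\theta^{M}e^{4|Z|a/\theta}.
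\]
\begin{itemize}
\item[(a)] \textup{(LE and ME)} If $\bs s\in\mathbb H$ and $R=|\bs c+\bs s|\ge a/q_0$, then $u=K(\cdot+\bs s)$ satisfies
\[
\sup_B|u-T_{p,M}u|\le C\big[\mathcal F(a/R,R)+\mathcal T\big].
\]
\item[(b)] \textup{(M2L)} Let $B_t,B_s$ have radius $a$ and centers $\bs c_t,\bs c_s\in\mathbb H$, with $R=|\bs c_t+\bs c_s|\ge2a/q_0$. Put $\check q=a/(R-a)$. Then, for $\bs r\in B_t\cap\mathbb H$ and $\bs s\in B_s\cap\mathbb H$,
\[
\big|(I-T^t_{p,M}T^s_{p,M})K(\bs r+\bs s)\big|\le C\big[\mathcal F(\check q,R)+\mathcal T\big].
\]
\end{itemize}
For $0<\epsilon\le1$ we have $\mathcal T\le\epsilon a^{2-d}$ once $M\ge C(1+|Z|a+\ln(1/\epsilon))$.
\end{theorem}

Note that $\mathcal F(q,R)\le R^{2-d}(p+1)^{d-3}q^{p+1}$, which is the order of the truncation error of the free-space kernel $\Gamma$. With $d=3$ and $q_0=\sqrt3/2$, part (b) covers all non-adjacent cubes on one level of an octree that has the boundary as a mesh plane.

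\begin{proof}
(a) We have $\rho\le\theta R$. Let $\gamma=\Gamma(\cdot+\bs s)$. By the Gegenbauer generating function, $\gamma_n$ is a zonal harmonic. Its maximum modulus on the sphere of radius $\rho$ is a dimensional constant times $R^{2-d}\binom{n+d-3}n(\rho/R)^n$. The norm of a zonal harmonic equals its maximum modulus divided by $\sqrt{N_n}$, so
\[
\|\gamma_n\|\le CR^{2-d}(n+1)^{(d-4)/2}(\rho/R)^n .
\]
By \eqref{DK} and \eqref{sigma}, $(Du)_{n\mu}=2\sigma_{n+1,m}\gamma_{n+1,\mu}$. For $n>p$ it follows that
\[
g_{n\mu}=2\min\Big\{1,\frac{\sigma_{n+1,m}}{|Z|}\Big\}|\gamma_{n+1,\mu}|\le\frac{2(n+1+d)}{\max\{p+1,|Z|a\}}\,|\gamma_{n+1,\mu}| .
\]
Since $\rho/R\le\theta<1$ and $\theta\rho=a$, estimate \eqref{E} yields
\begin{equation}\label{Ea}
\sup_B|Eu|\le CA_p\,\frac{R^{2-d}(p+1)^{(d-2)/2}(\rho/R)^{p+1}}{\max\{p+1,|Z|a\}}\le C\mathcal F(a/R,R).
\end{equation}
By \eqref{Tb} and Lemma \ref{lemK}, $|(T_p-T_{p,M})u|\le C\mathcal T$ on $B$. This proves (a).

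(b) We use the decomposition
\[
I-T^t_{p,M}T^s_{p,M}=E^t+E^s-E^tE^s+\big(T^t_pT^s_p-T^t_{p,M}T^s_{p,M}\big).
\]
The last bracket equals $(T^t_p-T^t_{p,M})T^s_p+T^t_{p,M}(T^s_p-T^s_{p,M})$. Apply \eqref{Tb} in each variable, and apply Lemma \ref{lemK} to the ball of radius $2\rho\le\theta R$ about $\bs c_t+\bs c_s$. This shows that the bracket contributes at most $C\mathcal T$. Both $|\bs c_t+\bs s|$ and $|\bs c_s+\bs r|$ are at least $R-a\ge\max\{a/q_0,R/2\}$. By \eqref{Ea}, the terms $E^t$ and $E^s$ therefore contribute at most $C\mathcal F(\check q,R)$.

It remains to estimate $E^tE^sK$. Fix $\kappa<1$, depending only on $q_0$, such that
\[
\eta:=q_0(2-q_0)/\kappa^2<1,
\]
and let $R_1=\kappa R/2$. Then $\rho/R_1\le\theta/\kappa<1$. Suppose that $u$ is harmonic near the closed ball of radius $R_1$ concentric with $B$, and that $|Du|\le H$ there. Then $\|(Du)_n\|\le(\rho/R_1)^nH$. Since $\sigma_{n+1,m}\ge1/\rho$, estimate \eqref{E} gives
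\begin{equation}\label{Eb}
\sup_B|Eu|\le\frac{Ca}{1+|Z|a}\,(p+1)^{(d-2)/2}\Big(\frac a{R_1}\Big)^{p+1}H .
\end{equation}
On the ball of radius $2R_1$ about $\bs c_t+\bs c_s$ we have
\[
|D^2K|=|2(\partial_y+Z)\partial_y\Gamma|\le C(R^{-d}+|Z|R^{1-d})\le Ca^{-2}R^{2-d}(1+|Z|a).
\]
At a fixed point of $B_s$, the operator $E^s$ is a bounded functional of the values on a sphere, so it commutes with differentiation in $\bs r$. We may thus apply \eqref{Eb} first in $\bs s$ and then in $\bs r$, which gives
\[
|E^tE^sK|\le\frac{CR^{2-d}}{1+|Z|a}\,(p+1)^{d-2}\Big(\frac a{R_1}\Big)^{2p+2}.
\]
With $\tau=2a/R\le q_0$ we have $(a/R_1)^2=\check q\,\tau(2-\tau)/\kappa^2\le\eta\check q$. Finally $\eta^{p+1}/(1+|Z|a)\le C/\max\{p+1,|Z|a\}$, so this term is also at most $C\mathcal F(\check q,R)$.

The last assertion of the theorem follows from the formula for $\mathcal T$.
\end{proof}

\section{Examples and lower bounds}\label{sec5}

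The two examples below are analytical. The first shows that polynomial expansions cannot satisfy the estimates of Section \ref{sec3}. The second shows that the number of terms in our expansions has the optimal order.

\medskip\noindent
\textbf{Example 1.} Let $d=2$ and $Z>0$. Take targets in $[2,3]\times[0,1]$ and a unit charge at $(1,0)$ in the source box $[0,1]\times[0,1]$. The target box and the image box form a standard M2L pair. For $\zeta=y-\ri x$ with $x>0$ and $y\ge0$, rotating the path in \eqref{F} to the positive imaginary axis gives
\begin{equation}\label{split}
F(\zeta)=\ri e^{-Z\zeta}+F_1(\zeta),\qquad F_1(\zeta)=\frac1{2\pi}\int_0^\infty\frac{e^{-\ri t\zeta}}{t+\ri Z}\,dt,\qquad|F_1^{(n)}(\zeta)|\le\frac{n!}{2\pi Zx^{n+1}} .
\end{equation}

\emph{Every approximation that is a polynomial of degree at most $p\le Z/\pi-2$ in the target has maximum error at least $1-1/(2\pi Z)$.} Indeed, on the edge $y=0$ the imaginary part of $F(w+v)$ is within $1/(2\pi Z)$ of $\cos Z(x-1)$. This cosine equals $1$ and $-1$ alternately at $p+2$ points of $[2,3]$. A smaller error would force a real polynomial of degree at most $p$ to change sign $p+1$ times.

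\emph{For $p\ge1$ and $Z=2p$, the M2L approximation of \cite{XWZC} has error at least $2^p/(15p)-2$ at the target $(2,0)$.} Here $\zeta=c_t+c_s=1-2\ri$ and $w-c_t=v-c_s=\delta:=(-1+\ri)/2$. That approximation is the double Taylor polynomial
\[
\sum_{n,m\le p}\frac{F^{(n+m)}(\zeta)}{n!\,m!}\,\delta^{n+m}.
\]
By \eqref{split}, the part due to $F_1$ has modulus at most $1/(2\pi Z(2-\sqrt2))$, and the exact value has modulus at most $1+1/(2\pi Z)$. These two bounds add up to less than $2$. The part due to the exponential has modulus $e^{-2p}|\Sigma|^2$, where, with $z=p(1-\ri)$,
\[
\Sigma=\sum_{n\le p}\frac{z^n}{n!}=\frac{z^p}{p!}\sum_{k=0}^pt_k\omega^k,\qquad t_k=\frac{p!}{(p-k)!\,p^k},\quad\omega=\frac{1+\ri}2 .
\]
We have $1=t_0=t_1\ge\dots\ge t_p\ge t_{p+1}:=0$, and so
\[
\Big|(1-\omega)\sum_{k=0}^pt_k\omega^k\Big|\ge1-\sum_{k=2}^{p+1}(t_{k-1}-t_k)|\omega|^k\ge\frac12 .
\]
Since $|1-\omega|^2=1/2$ and $p!\le e\sqrt p\,(p/e)^p$, we obtain $e^{-2p}|\Sigma|^2\ge2^p/(2e^2p)$. This proves the claim.

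By continuity, the error is also this large for nearby interior points and small $\Im Z>0$. The bound stated in \cite[Theorem 3.5]{XWZC} tends to zero along this sequence. That theorem therefore needs a restriction such as $p+1\ge e|Z|R$ if its constant is to be independent of $Z$. In contrast, Theorem \ref{thmM2L} gives the error $O(0.55^p/p)$ for the same data.

\medskip\noindent
\textbf{Example 2.} Let $d\ge2$. For $d=2$ put $K(x,y)=F(y-\ri x)+F(y+\ri x)$, so that $DK=-P$ still holds by \eqref{ode}. Let $X_t$ and $X_s$ be the parts in $\mathbb H$ of the closed unit balls about $(4,0,\dots,0)$ and the origin. Let $\mathcal N$ be the least integer for which there are continuous functions $f_j,g_j$ with
\begin{equation}\label{sep}
\Big|K(\bs r+\bs s)-\sum_{j=1}^{\mathcal N}f_j(\bs r)g_j(\bs s)\Big|\le\epsilon\qquad\text{on }X_t\times X_s .
\end{equation}

\begin{theorem}\label{thmrank}
Let $d\ge2$, $Z>0$, $0<\epsilon\le1$ and $L=\max\{0,-\ln(\epsilon(1+Z))\}$. Then
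\[
C^{-1}\big[L^{d-1}+(1+Z)^{d-2}\big]\le1+\mathcal N\le C\big[L^{d-1}+(1+Z)^{d-2}\big],
\]
where $C$ depends only on $d$. The upper bound is attained by the local expansions of Sections \ref{sec2} and \ref{sec4}.
\end{theorem}

\begin{proof}
\emph{Upper bound.} For $d=2$, apply Theorem \ref{thmME} to the square $[3,5]\times[0,2]$ and to its mirror image. Here $q\le\sqrt2/3$, and some $p\le C(1+L)$ gives error at most $\epsilon$. For $d\ge3$, apply Theorem \ref{thmd}(a) with $a=1$ and $q_0=1/3$. Since $\ln(1/\epsilon)\le L+Z$, it is enough to take suitable $p\le C(1+L)$ and $M\le C(1+Z+L)$. Counting the terms of \eqref{T} gives the bound.

\emph{The lower bound $L^{d-1}$.} Let $k$ be the least positive integer with $k^{d-1}>\mathcal N$. Let $\partial^\alpha$, for $\alpha\in\{0,\dots,k-1\}^{d-1}$, denote horizontal derivatives, and put $\bs s_0=(\bs0,1/2)$. Differentiate the Poisson integral for the ball of radius $1/4$ about $\bs s_0$, and apply Cauchy's estimates to its kernel. This gives measures $\Lambda_\alpha$ on $X_s$, of total variation at most $C^k$, such that
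\[
\int U\,d\Lambda_\alpha=\partial^\alpha U(\bs s_0)/\alpha!\qquad\text{for harmonic }U .
\]
Since $k^{d-1}>\mathcal N$, there are numbers $h_\alpha$ with $\max|h_\alpha|=1$ such that $\sum h_\alpha\Lambda_\alpha$ annihilates every $g_j$. By \eqref{sep}, the harmonic function
\[
u(\bs r)=\sum_\alpha h_\alpha\,\partial^\alpha K(\bs r+\bs s_0)/\alpha!
\]
is bounded by $C^k\epsilon$ on $X_t$. Let $\Omega\subset\R^{d-1}$ be the ball of radius $1/4$ about $(4,0,\dots,0)$. The interior gradient estimate and the identity $DK=-P$ show that
\[
f(\bs x):=\sum_\alpha h_\alpha\,\partial^\alpha P(\bs x,1)/\alpha!=-Du(\bs x,1/2)
\]
satisfies $\sup_\Omega|f|\le C^k(1+Z)\epsilon$.

Put $l=(d-1)(k-1)$. Then $f=\Pi(\bs x)(1+|\bs x|^2)^{-l-d/2}$ with a polynomial $\Pi$ of degree at most $2l$. A polynomial of degree $n$ bounded by $1$ on $[-1,1]$ is bounded by $(2|t|)^n$ at real $t$ with $|t|\ge1$. Applying this on lines through the center of $\Omega$ gives $|\Pi(\bs x)|\le C^k(1+|\bs x|^2)^l\sup_\Omega|\Pi|$. Consequently
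\begin{equation}\label{fup}
\|f\|_{L^2(\R^{d-1})}\le C^k(1+Z)\epsilon .
\end{equation}

The Fourier transform of $f$ is $e^{-|\bs\xi|}h(\bs\xi)$, where $h(\bs\xi)=\sum h_\alpha(\ri\bs\xi)^\alpha/\alpha!$. On the positive orthant $|\bs\xi|\le\sum_i\xi_i$. Plancherel's theorem therefore bounds the norm of $h$ in $L^2(\R_+^{d-1},e^{-2\sum\xi_i}d\bs\xi)$ by $C\|f\|_{L^2}$. Expand $h$ in products of the Laguerre polynomials
\[
\sqrt2\sum_{i=0}^j\binom ji(-2)^i\frac{t^i}{i!},\qquad0\le j<k,
\]
which are orthonormal for the weight $e^{-2t}$. Their coefficients with respect to $t^i/i!$ are at most $\sqrt2\cdot3^k$ in modulus. Hence $1=\max|h_\alpha|\le C^k\|f\|_{L^2}$. Together with \eqref{fup} this gives $L\le Ck$, and so $L^{d-1}\le C(1+\mathcal N)$.

\emph{The lower bound $(1+Z)^{d-2}$.} We may assume that $d\ge3$ and that $Z$ is large. We compare two operator norms, in the spirit of Engquist and Zhao \cite{EZ}. Let $\Psi_Z$ be the outgoing fundamental solution of $-\Delta-Z^2$ in $\R^{d-1}$. By \eqref{Kneg} and \eqref{Ksplit} in Appendix B,
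\[
|K(\bs x,0)-2Z\Psi_Z(\bs x)|\le C\qquad\text{for }2\le|\bs x|\le6 .
\]
Let $\mathcal K$ be the integral operator with kernel $2Z\Psi_Z(\bs x-\bs x')$ between the $L^2$ spaces of the flat faces of $X_s$ and $X_t$. The asymptotics of the Hankel function give $|2Z\Psi_Z|\ge C^{-1}Z^{(d-2)/2}$ there. Thus the Hilbert--Schmidt norm satisfies $\|\mathcal K\|_{\rm HS}^2\ge C^{-1}Z^{d-2}$.

Agmon's resolvent estimate \cite[Appendix A]{Ag} states that, for each $\chi\in C_c^\infty(\R^{d-1})$ and all $Z\ge1$,
\[
\|\chi(-\Delta-Z^2-\ri0)^{-1}\chi\|_{L^2\to L^2}\le C_\chi/Z .
\]
Hence the operator norm of $\mathcal K$ is at most $C$. By \eqref{sep}, $\mathcal K$ lies within Hilbert--Schmidt distance $C$ of an operator of rank at most $\mathcal N$. If $\mathcal P$ is the orthogonal projection onto the range of that operator, then
\[
C^{-1}Z^{d-2}\le\|\mathcal P\mathcal K\|_{\rm HS}^2+\|(I-\mathcal P)\mathcal K\|_{\rm HS}^2\le C\mathcal N+C .\qedhere
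\]
\end{proof}

\section{Conclusion}\label{sec6}

Adding surface waves to the expansion basis restores the free-space convergence rate for the Robin Green's function, uniformly in $Z\neq0$ with $\Im Z\ge0$. In the half plane one wave suffices for each of the two reaction terms, and the complete FMM has accuracy and cost bounds independent of the impedance. In three dimensions the number of waves must grow linearly with the box size in wavelengths, and Theorem \ref{thmd} achieves this growth.

Our estimates concern truncation in exact arithmetic, and we have not performed numerical experiments. For $d\ge3$ we have analyzed the ME, the LE and the M2L translation, but we have not proved an operation count for a multilevel algorithm. Fast translation of the surface waves and an analysis of rounding errors remain to be done.

\appendix
\section{Proof of Theorem \ref{thmexp}}

Let $u$ be holomorphic near a box $B$, and suppose that $Du(s)=\sum_{n\ge1}u_n(s-c)^{n-1}$ uniformly on $B$. Integrating $(e^{Zs}u)'=e^{Zs}Du$ from $b$ to $w$ gives
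\begin{equation}\label{voc}
u(w)=u(b)\phi_0(w)+\sum_{n\ge1}u_n\phi_n(w),\qquad w\in B .
\end{equation}
Take $u=F(\cdot+v)$. The set $B+v$ lies in the closed right half plane and does not contain $0$, so $u$ is holomorphic near $B$. By \eqref{ode},
\[
Du(s)=-\frac1{2\pi(s+v)}=\sum_{n\ge1}\frac{(-1)^n(s-c)^{n-1}}{2\pi(c+v)^n},
\]
uniformly for $|s-c|\le a$. This proves \eqref{exp1}.

For $n=0$, formula \eqref{exp2} is \eqref{exp1} for the box $B_s$ and the point $b_t$. For $n\ge1$, apply \eqref{voc} to $\ell_n^t$ on $B_s$. We have
\[
D\ell_n^t(v)=\frac{(-1)^n}{2\pi}\Big[\frac Z{(c_t+v)^n}-\frac n{(c_t+v)^{n+1}}\Big].
\]
The coefficient of $(v-c_s)^{m-1}$ in the Taylor series of this function is
\[
\frac{(-1)^{n+m}}{2\pi\zeta^{n+m}}\Big[n\binom{n+m-1}n-Z\zeta\binom{n+m-2}{n-1}\Big],
\]
which equals \eqref{W}.\qed

\section{Proofs of \eqref{sigma} and Lemma \ref{lemK}}

\begin{proof}[Proof of \eqref{sigma}]
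Let $\lambda=m+d/2-1$, $k=n-m$ and $U_k=|\bs r|^kC_k^{(\lambda)}(y/|\bs r|)$. The generating function $U=\sum_kU_kt^k=(1-2yt+|\bs r|^2t^2)^{-\lambda}$ satisfies $\partial_yU=t(2\lambda+t\partial_t)U$. Hence $\partial_yU_k=(k+2\lambda-1)U_{k-1}$.

By the formula for the norms of Gegenbauer polynomials, the mean square of $Y_\mu U_k$ on the unit sphere is a constant independent of $k$ times
\[
\frac{(2\lambda)(2\lambda+1)\cdots(2\lambda+k-1)}{k!\,(k+\lambda)} .
\]
With $j=k+\lambda-1\ge\lambda$ it follows that
\[
\rho^2\sigma_{nm}^2=\frac{k(k+2\lambda-1)(k+\lambda)}{k+\lambda-1}=(j+1)^2-\lambda(\lambda-1)\Big(1+\frac1j\Big).
\]
The first expression is \eqref{sigma}. The second increases with $j\ge\lambda$, both for $\lambda\ge1$ and for $\lambda=1/2$. Its value at $k=1$ is $2\lambda+2\ge3$, and it never exceeds $(j+1)^2+3/4\le(n+d)^2$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lemK}]
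Write $K_Z$ for $K$. We first show that
\begin{equation}\label{Kup}
|K_Z(\bs r)|\le C|\bs r|^{2-d}(1+|Z||\bs r|)^{(d-2)/2},\qquad\bs r\in\mathbb H\setminus\{\bs0\}.
\end{equation}
For any $Z\neq0$ with $\Re Z\le0$, insert $(|\bs\xi|-Z)^{-1}=\int_0^\infty e^{(Z-|\bs\xi|)t}dt$ into \eqref{K}. This gives
\begin{equation}\label{Kneg}
K_Z(\bs x,y)=\int_0^\infty e^{Zt}P(\bs x,y+t)\,dt,\qquad|K_Z|\le2\Gamma\quad\text{in }\mathbb H .
\end{equation}
For $\Re Z>0$ and $\Im Z\ge0$, use $(|\bs\xi|-Z)^{-1}=(|\bs\xi|+Z)^{-1}+2Z(|\bs\xi|^2-Z^2)^{-1}$. With $\nu=(d-3)/2$ we obtain
\begin{equation}\label{Ksplit}
K_Z(\cdot,y)=K_{-Z}(\cdot,y)+2Z\,P(\cdot,y)*\Psi_Z,\qquad
\Psi_Z(\bs x)=\frac\ri4\Big(\frac Z{2\pi|\bs x|}\Big)^\nu H^{(1)}_\nu(Z|\bs x|).
\end{equation}
In the closed first quadrant $|H_\nu^{(1)}(z)|\le C(|z|^{-\nu-1/2}+|z|^{-1/2})$. Therefore
\[
|Z\Psi_Z(\bs x)|\le C\big(|\bs x|^{2-d}+|Z|^{(d-2)/2}|\bs x|^{(2-d)/2}\big).
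\]
By dominated convergence, this bound also justifies \eqref{Ksplit} in the limit of real $Z$.

For $0<\beta<d-1$ we have
\[
\int_{\R^{d-1}}P(\bs x-\bs x',y)\,|\bs x'|^{-\beta}\,d\bs x'\le C|\bs r|^{-\beta}.
\]
Indeed, the Poisson kernel is at most $C|\bs r|^{1-d}$ on the set $|\bs x'|\le|\bs r|/2$. Outside that set $|\bs x'|^{-\beta}\le C|\bs r|^{-\beta}$, and the kernel has total mass one. Taking $\beta=d-2$ and $\beta=(d-2)/2$ proves \eqref{Kup} for $y>0$. The case $y=0$ follows by continuity.

On the ball in the lemma we have $|\bs r|\ge(\theta^{-1}-1)\rho$, and so $|\partial_y\Gamma|\le C\rho^{1-d}$. The horizontal disc through its center lies in $\mathbb H$. The right side of \eqref{Kup} decreases with $|\bs r|$, so $|K|\le C\rho^{2-d}e^{|Z|\rho}$ on this disc. Every point of the ball is joined to the disc by a vertical segment inside the ball, of length at most $\rho$. Integrating \eqref{DK} along this segment gives $|K|\le C\rho^{2-d}e^{2|Z|\rho}$.
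\end{proof}

\begin{thebibliography}{99}
\bibitem{Ag} S. Agmon, Spectral properties of Schr\"odinger operators and scattering theory, Ann. Scuola Norm. Sup. Pisa Cl. Sci. (4) 2 (1975), 151--218.
\bibitem{BBF} B. Borgarino, A. Babarit, P. Ferrant, Extension of free-surface Green's function multipole expansion for infinite water depth case, Int. J. Offshore Polar Eng. 21 (2011).
\bibitem{CGR} J. Carrier, L. Greengard, V. Rokhlin, A fast adaptive multipole algorithm for particle simulations, SIAM J. Sci. Stat. Comput. 9 (1988), 669--686.
\bibitem{EZ} B. Engquist, H. Zhao, Approximate separability of the Green's function of the Helmholtz equation in the high frequency limit, Comm. Pure Appl. Math. 71 (2018), 2220--2274.
\bibitem{Ga} W. Gautschi, Recursive computation of certain integrals, J. ACM 8 (1961), 21--40.
\bibitem{GR} L. Greengard, V. Rokhlin, A fast algorithm for particle simulations, J. Comput. Phys. 73 (1987), 325--348.
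\bibitem{HDN} R. Hein, M. Dur\'an, J.-C. N\'ed\'elec, Explicit representation for the infinite-depth two-dimensional free-surface Green's function in linear water-wave theory, SIAM J. Appl. Math. 70 (2010), 2353--2372.
\bibitem{PRHD} C. P\'erez-Arancibia, P. Ramaciotti, R. Hein, M. Dur\'an, Fast multipole boundary element method for the Laplace equation in a locally perturbed half-plane with a Robin boundary condition, Comput. Methods Appl. Mech. Engrg. 233--236 (2012), 152--163.
\bibitem{U49} F. Ursell, On the heaving motion of a circular cylinder on the surface of a fluid, Quart. J. Mech. Appl. Math. 2 (1949), 218--231.
\bibitem{U68} F. Ursell, The expansion of water-wave potentials at great distances, Proc. Cambridge Philos. Soc. 64 (1968), 811--826.
\bibitem{UO} T. Utsunomiya, T. Okafuji, Wave response analysis of a VLFS by accelerated Green's function method in infinite water depth, Int. J. Offshore Polar Eng. 17 (2007).
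\bibitem{WL} J. V. Wehausen, E. V. Laitone, Surface waves, in: Handbuch der Physik, vol. 9, Springer, 1960, 446--778.
\bibitem{XWLW} L. Xia, P. Wang, G. Liu, B. Wang, A wideband fast multipole method with error analysis for Helmholtz scattering in the half-plane, arXiv:2612.46469.
\bibitem{XWZC} C. Xiang, B. Wang, W. Zhang, W. Cai, Fast multipole method for the Laplace equation in half plane with Robin boundary condition, arXiv:2507.21913.
\bibitem{ZWC} W. Zhang, B. Wang, W. Cai, Exponential convergence theory of the multipole and local expansions for the 3-D Laplace equation in layered media, Ann. Appl. Math. 39 (2023).
\end{thebibliography}

\end{document}
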